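# Secure MIMO Broadcasting to Two Receivers with Independent Keys: Capacity Above an Explicit SNR and a Failure of Gaussian Signaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multi-antenna transmitter sends a common message to two receivers over a Gaussian channel and must hide it from an eavesdropper. It shares with each receiver an independent secret key of unlimited rate. Existing capacity results for this problem require the eavesdropper to be stronger or weaker than each receiver. We determine the secrecy capacity without any ordering, provided that all three terminals have signal-to-noise ratio at least 2 in every input direction. Under a total power constraint, this covers all channel matrices of full column rank beyond a finite power. For every other channel, the same formula is within 0.37 bit per real transmit antenna of capacity.

The formula is not always exact. For mirror-symmetric channels with a covariance constraint and a single-antenna eavesdropper, we give a necessary and sufficient condition for exactness. For two transmit antennas, single-antenna terminals, and equal-gain receivers that are neither parallel nor orthogonal, we find in closed form all eavesdroppers against which one-time pads are optimal. On an adjacent open set of eavesdroppers, one extra binary auxiliary variable beats all jointly Gaussian choices of the auxiliaries, even with time sharing and power control.

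## I. Introduction

Shannon [1] showed that a shared key, used as a *one-time pad*, secures a noiseless link. Wyner [2] showed that channel noise can take the place of the key. With one receiver the two resources combine in a known way [3], and a long enough key makes the eavesdropper irrelevant.

Schaefer, Khisti, and Poor [4] observed that this is no longer so for two receivers with *independent* keys. Whatever the transmitter does with one key acts as interference for the holder of the other. They identified three regimes. Against the strongest eavesdropper, the message is padded twice and sent with a broadcast code. Against the weakest, the keys serve as *fictitious messages* in a wiretap code. In between, the two methods are superimposed. This solves the scalar Gaussian channel. Sun [5] later treated more general key structures over a noiseless channel. The keyless problem is studied in [6], [7].

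All capacity results in [4] need the eavesdropper to be comparable with each receiver. With several transmit antennas it may be strongest in one direction and weakest in another, so that the three regimes occur together. Jointly Gaussian codebooks are optimal for the multi-antenna (MIMO) broadcast channel [8], [9], for the MIMO wiretap channel [10]–[12], and for individual confidential messages to several receivers [13]. It is therefore natural to expect that a Gaussian combination of the methods of [4] always achieves capacity.

We prove that this is true above an explicit signal-to-noise ratio (SNR), true within a constant gap for every channel, and false in general.

The positive result comes from the smallest ellipsoid containing the estimation-error ellipsoids of the three terminals. When it lies inside the input covariance ellipsoid, it defines a virtual receiver that is degraded with respect to all three, and this receiver gives a tight converse.

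The negative result comes from a further source of secrecy. Dirty paper coding correlates the codewords of the two receivers, and a broadcast code pays for that correlation in rate. Part of the loss can be recovered through a common variable that the eavesdropper sees poorly. For a single-antenna eavesdropper, Hermite polynomials of arbitrarily high degree produce such a variable, and for symmetric channels they do so exactly when our converse stops being tight.

Several tools are borrowed. The converse uses channel enhancement [8], [12], an auxiliary receiver [14], and the optimality conditions of John's ellipsoid [15]. The idea of a noisy observation that makes two variables conditionally independent is Ozarow's [16], and it also underlies intrinsic information [17]. Hermite perturbations were introduced to Gaussian networks by Abbe and Zheng [18]; see [19], [20] for recent uses on interference channels. The coding theorem uses the random binning method of [21].

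Section II gives the model and an achievable rate. Section III states the results, Section IV proves them, and Section V concludes.

### Notation

Logarithms are natural, $\mathbf I$ is the identity matrix, and $\preceq$ is the positive semidefinite order. For symmetric $A$ and $Q\succeq0$ with $\mathbf I+Q^{1/2}AQ^{1/2}\succ0$, put
$$\ell_A(Q)=\tfrac12\log\det(\mathbf I+QA),\qquad \nabla_A(Q)=A(\mathbf I+QA)^{-1}.$$
The symmetric matrix $\nabla_A$ is twice the gradient of $\ell_A$. We write $[\ell_A-\ell_{A'}](Q)$ for $\ell_A(Q)-\ell_{A'}(Q)$, and likewise for longer sums.

## II. MIMO Broadcast Channel with Independent Secret Keys

### A. System Model

The input is $X\in\mathbb R^t$. The receivers and the eavesdropper observe
$$Y_1=H_1X+N_1,\qquad Y_2=H_2X+N_2,\qquad Z=H_ZX+N_Z,$$
where the noises are standard Gaussian vectors, independent over time. Put $A_i=H_i^TH_i$ and $B=H_Z^TH_Z$.

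For $A\succeq0$ let $Y_A=A^{1/2}X+N$ with standard Gaussian $N$. An output $HX+N$ is equivalent to $Y_{H^TH}$. Moreover, $Y_{A+A'}$ is equivalent to the pair $(Y_A,Y_{A'})$ with independent noises. In particular, $Y_A$ is a degraded version of $Y_T$ when $A\preceq T$.

**Definition 1.** The message $M$ and the keys $K_1,K_2$ are independent and uniform on finite sets. The key rates may be chosen freely. A stochastic encoder maps $(M,K_1,K_2)$ to $X^n$, subject to
$$\frac1n\sum_{k=1}^n\mathbb E[X_kX_k^T]\preceq S \tag{1}$$
for a given $S\succ0$. Receiver $i$ estimates $M$ from $(Y_i^n,K_i)$. A rate is *achievable* if there are codes of at least that rate and of growing length for which both error probabilities and $I(M;Z^n)$ tend to zero. The supremum of the achievable rates is the *secrecy capacity* $C(S)$.

If only the trace of the left side of (1) is bounded by $P$, we write $C_{\rm tot}(P)$. Along a subsequence these matrices converge, so
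$$C_{\rm tot}(P)\le\sup_{S\succeq0,\ \operatorname{tr}S\le P}\ \lim_{\epsilon\downarrow0}C(S+\epsilon\mathbf I). \tag{2}$$

### B. Combining One-Time Pads and Wiretap Coding

A *scheme* is a tuple of random vectors $(W,U_1,U_2,X)$, independent of the noises, such that $X$ is centered Gaussian and $I(U_1;W,U_2)<\infty$. Define
$$I_i=I(W,U_i;Y_i),\qquad \Psi=I_1+I_2-I(U_1;U_2|W)-I(W;Z).$$

**Lemma 1.** *Consider time sharing among finitely many schemes whose average input covariance meets the input constraint. The secrecy capacity is at least*
$$\min\{\bar I_1,\ \bar I_2,\ \tfrac12\bar\Psi\}, \tag{3}$$
*where bars denote time averages.*

*Proof:* See the Appendix. ∎

For constant $W$, (3) is the rate of Marton coding [22] applied to two padded copies of the message. For $W=X$ and constant $U_1,U_2$, it is the fictitious-message rate of [4]. For constant $U_2$ and $X=W+U_1$, it is the hybrid rate of [4].

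**Definition 2.** A scheme is *Gaussian* if $(W,U_1,U_2,X)$ is jointly Gaussian. *Gaussian signaling* means the use of Gaussian schemes in (3). We write $R_G(S)$ for the supremum of (3) over time sharing among Gaussian schemes that each have $\operatorname{Cov}X\preceq S$.

The finiteness condition loses no Gaussian choice with finite $\Psi$. Indeed, subtracting $\mathbb E[U_i|W]$ from $U_i$ preserves $I_1,I_2,\Psi$ and makes $I(U_1;W,U_2)=I(U_1;U_2|W)$.

## III. Main Results

### A. Arbitrary Numbers of Antennas

For a Gaussian input of covariance $S$, the three terminals estimate $X$ with error covariances
$$E_1=(S^{-1}+A_1)^{-1},\qquad E_2=(S^{-1}+A_2)^{-1},\qquad E_Z=(S^{-1}+B)^{-1}.$$
For $\lambda\ge1$ and $\{i,j\}=\{1,2\}$ define
$$\Phi_{ij}(\lambda)=\max_{0\preceq Q\preceq\bar Q\preceq S}\Big\{\lambda\big(\ell_{A_i}(S)-\ell_{A_i}(Q)\big)+\ell_{A_j}(Q)+[\ell_{A_j}-\ell_B](S)-[\ell_{A_j}-\ell_B](\bar Q)\Big\}. \tag{4}$$

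**Theorem 1.** *For all channel matrices and all $S\succ0$,*
$$R_G(S)=\inf_{\lambda\ge1}\frac{\min\{\Phi_{12}(\lambda),\Phi_{21}(\lambda)\}}{1+\lambda}. \tag{5}$$
*If $\kappa\ge1$ and $E_1+E_2+E_Z\preceq\kappa S$, then*
$$R_G(S)\le C(S)\le R_G(S)+\frac t2\log\Big(2-\frac1\kappa\Big). \tag{6}$$
*In particular:*

*(a) If $E_1+E_2+E_Z\preceq S$, then $C(S)=R_G(S)$. This holds whenever $S^{1/2}AS^{1/2}\succeq2\mathbf I$ for each $A\in\{A_1,A_2,B\}$.*

*(b) For every channel, $C(S)-R_G(S)\le\frac t2\log\frac53$, which is less than $0.37\,t$ bits.*

*Proof:* Achievability uses a common layer on top of two dirty paper layers. The converse builds a virtual receiver from a maximizer in (4). See Section IV-C. ∎

We use (5) to define $R_G(S)$ for singular $S$ as well.

**Corollary 1.** *If $H_1,H_2,H_Z$ have full column rank, then for all sufficiently large $P$,*
$$C_{\rm tot}(P)=\max_{S\succeq0,\ \operatorname{tr}S\le P}R_G(S).$$

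*Proof:* See Section IV-D. ∎

### B. Single-Antenna Eavesdropper

We next ask whether the gap in (6) is real. Consider the program
$$\text{maximize }\ell_D(S)\quad\text{subject to}\quad -S^{-1}\prec D\preceq A_1,A_2,B. \tag{7}$$
Its solution $D$ may be indefinite. The matrix $E=(S^{-1}+D)^{-1}$ has the least determinant among all matrices that dominate $E_1$, $E_2$ and $E_Z$. By Lemma 3 below, there are $S_0,S_1,S_2\succeq0$ with
$$E=S_0+S_1+S_2,\qquad (B-D)S_0=(A_2-D)S_1=(A_1-D)S_2=0. \tag{8}$$
They describe the common layer and the two private layers. Put
$$R_E=\tfrac12[\ell_{A_1}+\ell_{A_2}-\ell_D](S)=\frac14\log\frac{\det S\,\det E}{\det E_1\det E_2},$$
$$\iota_1=\ell_{A_1}(S)+\tfrac12\log\det(\mathbf I-DS_2),\qquad \iota_2=\ell_{A_2}(S)+\tfrac12\log\det(\mathbf I-DS_1).$$

Call the channel *mirror-symmetric* if some matrix $O$ with $O^2=\mathbf I$ satisfies $OSO^T=S$, $O^TA_1O=A_2$ and $O^TBO=B$. Then $O^TDO=D$, since the solution of (7) is unique. The triple $(OS_0O^T,OS_2O^T,OS_1O^T)$ also satisfies (8). By averaging the two triples, we take $S_2=OS_1O^T$ in this case.

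**Theorem 2.** *Let $B=gg^T$ for a vector $g$; the transmitter and the receivers may have any numbers of antennas. Assume that either*

*(i) the channel is mirror-symmetric, or*

*(ii) $\min\{\iota_1,\iota_2\}>R_E$, $S_1g\neq0$ and $S_2g\ne0$.*

*Then $R_G(S)=R_E$. Moreover, $C(S)=R_G(S)$ if and only if some $\theta\in[0,1]$ satisfies*
$$S_1(\theta B-D)S_2=0,\qquad S_1(\theta B-D)S_1\succeq0,\qquad S_2(\theta B-D)S_2\succeq0. \tag{9}$$

*Proof:* If (9) holds, a single-antenna virtual receiver gives a matching converse. If it fails, appending one bit to $W$ increases the rate. See Section IV-E. ∎

*Remark 1.* Consider the optimal Gaussian scheme of Lemma 4 below. The first condition in (9) says that $U_1$ and $U_2$ are independent given $W$ and the degraded eavesdropper $Y_{\theta B}$. In particular, given $W$, their intrinsic information [17] with respect to $Z$ vanishes.

### C. When One-Time Pads Are Optimal

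Let $t=2$, let $h_1,h_2$ be unit vectors with $h_1^Th_2=r\in(0,1)$, and let
$$Y_i=h_i^TX+N_i,\qquad Z=(c_1h_1+c_2h_2)^TX+N_Z.$$
Every single-antenna eavesdropper has this form. For total power $P>0$ put
$$\nu=\frac{r}{1+P(1-r^2)/2},\qquad R_{\rm pad}=\frac14\log\Big(1+P+\frac{P^2(1-r^2)}4\Big).$$

**Theorem 3.** *For this channel, $R_{\rm pad}$ is the largest rate attainable by sending two padded copies of the message with a broadcast code.*

*(a) $C_{\rm tot}(P)=R_{\rm pad}$ if and only if*
$$c_1c_2\ge0\qquad\text{and}\qquad c_1^2+c_2^2+\Big(\nu+\frac1\nu\Big)c_1c_2\ge1. \tag{10}$$

*(b) Let $c^*$ satisfy $c_1^*c_2^*>0$ and meet the second condition in (10) with equality. For all $c$ in a neighborhood of $c^*$, Gaussian signaling achieves exactly $R_{\rm pad}$, even if only the time-averaged power is constrained.*

*Hence, for every $r\in(0,1)$ and every $P>0$, Gaussian signaling with time sharing and power control is strictly suboptimal on a nonempty open set of eavesdroppers.*

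*Proof:* See Section IV-F. ∎

*Remark 2.* Condition (10) asks the eavesdropper to lie, up to sign, in the sector between the receivers, and to have enough gain. It need not dominate either receiver. For $c_1=c_2$ the condition is $c_1^2\ge\nu/(1+\nu)^2$, and this threshold tends to zero as $P$ grows.

*Remark 3.* In the improved schemes of Theorems 2 and 3, the marginal law of $X$ is still Gaussian. It is the law of the private codewords given the common one that is not.

## IV. Proofs

### A. Two Upper Bounds

Let $0\preceq A\preceq T$, and realize $Y_T$ as $(Y_A,Y_{T-A})$. Under (1),
$$I(X^n;Y_T^n|Y_A^n)\le n[\ell_T-\ell_A](S).$$
To see this, subtract from each symbol of $Y_{T-A}^n$ the linear function of $Y_A$ that best estimates it when $X\sim\mathcal N(0,S)$. Then bound the entropy of the remainder by its average second moment. For any $V$ that acts on the outputs only through $X^n$, the chain rule splits the left side into two nonnegative terms. Therefore
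$$\left.\begin{aligned}&I(V;Y_T^n)-I(V;Y_A^n)\\&I(X^n;Y_T^n|V)-I(X^n;Y_A^n|V)\end{aligned}\right\}\le n[\ell_T-\ell_A](S). \tag{11}$$

Fix $\lambda\ge1$. Call a pair $(A',\gamma)$ with $A'\succeq0$ *admissible* if
$$I(X^n;Y_{A'}^n)-\lambda I(X^n;Y_1^n)\le n\gamma \tag{12}$$
for all $n$ and all $X^n$ with finite second moments. The inequality then also holds conditionally on any finite random variable. For $\lambda=1$, the pair $(A_1,0)$ is admissible.

**Lemma 2.** *Let $(A',\gamma)$ be admissible.*

*(a) If $J\succeq0$, $T_1\succeq A',J$, $T_2\succeq A_2,J$ and $T_0\succeq B,J$, then*
$$(1+\lambda)C(S)\le\gamma+\big[\lambda\ell_{A_1}+(\ell_{T_1}-\ell_{A'})+(\ell_{T_2}-\ell_J)+(\ell_{T_0}-\ell_B)\big](S).$$
*In particular, for $\lambda=1$ and $A'=A_1$,*
$$2C(S)\le[\ell_{T_1}+\ell_{T_2}-\ell_J+\ell_{T_0}-\ell_B](S). \tag{13}$$

*(b) If $-S^{-1}\prec D\preceq A',A_2,B$, then every Gaussian scheme with $\operatorname{Cov}X\preceq S$ satisfies*
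$$(\lambda-1)I_1+\Psi\le\gamma+[\lambda\ell_{A_1}+\ell_{A_2}-\ell_D](S).$$

Part (b) allows an indefinite $D$, while part (a) needs a physical channel $J\succeq0$. This difference accounts for both the gap in Theorem 1 and the condition in Theorem 2.

*Proof:* (a) Put $V_i=(M,K_i)$. For an achievable rate $R$, Fano's inequality gives
$$nR\le I(M;Y_i^n|K_i)+o(n)\le I(V_i;Y_i^n)+o(n).$$
We also have
$$\begin{aligned}
I(V_2;Y_2^n)&\le I(V_2;Y_J^n)+n[\ell_{T_2}-\ell_J](S),\\
I(V_2;Y_J^n)&\le I(M;Y_J^n)+I(X^n;Y_J^n|V_1),\\
I(M;Y_J^n)&\le I(M;Z^n)+n[\ell_{T_0}-\ell_B](S),\\
I(X^n;Y_J^n|V_1)&\le \lambda I(X^n;Y_1^n|V_1)+n\gamma+n[\ell_{T_1}-\ell_{A'}](S).
\end{aligned}$$
The first, third and fourth lines follow from data processing and (11); the fourth also uses (12). The second line uses the independence of the keys:
$$I(K_2;Y_J^n|M)\le I(K_2;Y_J^n|M,K_1)\le I(X^n;Y_J^n|V_1).$$
Substitute these bounds into $\lambda I(V_1;Y_1^n)+I(V_2;Y_2^n)$. The claim follows from the secrecy condition and from
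$$I(V_1;Y_1^n)+I(X^n;Y_1^n|V_1)=I(X^n;Y_1^n)\le n\ell_{A_1}(S).$$

(b) Let $S'=\operatorname{Cov}X$, $\bar Q=\operatorname{Cov}(X|W)$ and $Q=\operatorname{Cov}(X|W,U_1)$. Since
$$I(U_2;Y_2|W)-I(U_1;U_2|W)\le I(U_2;Y_2|W,U_1)\le\ell_{A_2}(Q),$$
the quantity $(\lambda-1)I_1+\Psi$ is at most
$$[\lambda\ell_{A_1}+\ell_{A_2}](S')-\lambda\ell_{A_1}(Q)-\big(\ell_{A_2}(\bar Q)-\ell_{A_2}(Q)\big)-\big(\ell_B(S')-\ell_B(\bar Q)\big).$$
For $A\succeq D$, the function
$$[\ell_A-\ell_D](Q)=\tfrac12\log\det\big(\mathbf I+(A-D)(Q^{-1}+D)^{-1}\big) \tag{14}$$
is nondecreasing on $0\prec Q\preceq S$, and by continuity on $0\preceq Q\preceq S$. The two subtracted increments therefore total at least $\ell_D(S')-\ell_D(Q)$. Also
$$\ell_D(Q)-\lambda\ell_{A_1}(Q)\le\ell_{A'}(Q)-\lambda\ell_{A_1}(Q)\le\gamma.$$
Finally, monotonicity of $\ell_{A_1}$ and of $\ell_{A_2}-\ell_D$ lets us replace $S'$ by $S$. ∎

### B. The Enclosing Ellipsoid

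**Lemma 3.** *Program (7) has a unique solution. A feasible $D$ is this solution if and only if (8) holds for some $S_0,S_1,S_2\succeq0$. The solution satisfies $E\preceq E_1+E_2+E_Z$.*

*Proof:* The feasible set is bounded, and $-S^{-1}/2$ is strictly feasible. The objective is strictly concave and tends to $-\infty$ as $S^{-1}+D$ becomes singular. Hence there is a unique maximizer. It is characterized by the Karush–Kuhn–Tucker (KKT) conditions, which are (8).

Since $S_0\preceq E$ and $(B-D)S_0=0$,
$$S_0^{1/2}E_Z^{-1}S_0^{1/2}=S_0^{1/2}E^{-1}S_0^{1/2}\preceq\mathbf I.$$
Thus $S_0\preceq E_Z$. In the same way $S_1\preceq E_2$ and $S_2\preceq E_1$. ∎

**Lemma 4.** *Let $D\succ-S^{-1}$ and $S_0,S_1,S_2\succeq0$ satisfy (8); $D$ need not be feasible in (7). Put $L_j=S_j^{1/2}$ and $L=[L_0\ L_1\ L_2]$. Let $(W,U_1,U_2)$ be centered Gaussian with inverse covariance $\mathbf I-L^TDL$, and let $X=L_0W+L_1U_1+L_2U_2$. Then*
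$$\operatorname{Cov}X=S,\qquad I_i=\iota_i,\qquad \Psi=[\ell_{A_1}+\ell_{A_2}-\ell_D](S).$$

*Proof:* We have $LL^T=E$ and $E^{1/2}DE^{1/2}\prec\mathbf I$. Hence $\mathbf I-L^TDL\succ0$ and $\operatorname{Cov}X=(E^{-1}-D)^{-1}=S$.

Put $m(\Delta)=-\frac12\log\det(\mathbf I-D\Delta)$. Condition on some of $W,U_1,U_2$, and let $\Delta$ be the sum of the $S_j$ that belong to the others. The conditional inverse covariance is a principal block of $\mathbf I-L^TDL$. The conditional mutual information between $X$ and $Y_A$ is therefore
$$\tfrac12\log\det\big(\mathbf I+(A-D)\Delta\big)+m(\Delta).$$
By (8), this gives
$$I_1=\ell_{A_1}(S)-m(S_2),\qquad I_2=\ell_{A_2}(S)-m(S_1),\qquad I(W;Z)=m(E)-m(S_1+S_2).$$
The determinants of the same principal blocks give
$$I(U_1;U_2|W)=m(S_1+S_2)-m(S_1)-m(S_2).$$
It remains to note that $m(E)=\ell_D(S)$. ∎

### C. Proof of Theorem 1

#### 1) Achievability

Given $0\preceq Q\preceq\bar Q\preceq S$, let $X=W+U_1+X_2$, with independent Gaussian terms of covariances $S-\bar Q$, $\bar Q-Q$ and $Q$. Take Costa's auxiliary [23],
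$$U_2=X_2+\mathsf FH_2U_1,\qquad \mathsf F=QH_2^T(\mathbf I+H_2QH_2^T)^{-1}.$$
Then $U_2-\mathsf F(Y_2-H_2W)=X_2-\mathsf F(H_2X_2+N_2)$ is independent of $(W,Y_2)$. Taking entropies on the range of $Q$ gives
$$I(U_2;Y_2|W)-I(U_1;U_2|W)=\ell_{A_2}(Q).$$

Set $(\rho_1,\rho_2)=(I_1,\Psi-I_1)$. Then $\lambda\rho_1+\rho_2$ is the objective of $\Phi_{12}(\lambda)$. Exchanging the receivers gives corresponding pairs for $\Phi_{21}$. All these pairs satisfy $\rho_i\le I_i$ and $\rho_1+\rho_2=\Psi$, so (3) is at least $\min\{\bar\rho_1,\bar\rho_2\}$. Over their compact convex hull, the minimax theorem gives
$$R_G(S)\ge\min_{0\le s\le1}\ \max_\rho\ \big(s\rho_1+(1-s)\rho_2\big).$$
This is at least the right side of (5).

#### 2) Converse

The following lemma reduces each weight $\lambda$ to an ellipsoid problem.

**Lemma 5.** *For each $\lambda\ge1$ there are an admissible pair $(A',\gamma)$ with $A'\succeq A_1$ and a matrix $D$ with $-S^{-1}\prec D\preceq A',A_2,B$ such that*
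$$\Phi_{12}(\lambda)=\gamma+[\lambda\ell_{A_1}+\ell_{A_2}-\ell_D](S). \tag{15}$$

*Proof:* Let $(Q,\bar Q)$ attain the maximum in (4). The constraints are affine and strictly feasible. Hence there are multipliers $\Lambda_j\succeq0$ with
$$\Lambda_2Q=\Lambda_1(\bar Q-Q)=\Lambda_0(S-\bar Q)=0$$
and
$$\lambda\nabla_{A_1}(Q)-\Lambda_2=\nabla_{A_2}(Q)-\Lambda_1,\qquad \nabla_{A_2}(\bar Q)-\Lambda_1=\nabla_B(\bar Q)-\Lambda_0. \tag{16}$$

*The pair $(A',\gamma)$.* The first equation in (16) implies
$$\lambda Q^{1/2}\nabla_{A_1}(Q)Q^{1/2}\preceq Q^{1/2}\nabla_{A_2}(Q)Q^{1/2}\prec\mathbf I.$$
Thus each eigenvalue $x$ of $H_1QH_1^T$ satisfies $\lambda x<1+x$. Define
$$\Omega=\tfrac1\lambda(\mathbf I+H_1QH_1^T),\qquad \Omega'=\Omega-H_1QH_1^T,\qquad A'=H_1^T\Omega'^{-1}H_1.$$
Then $\Omega'\succ0$ and $\Omega'+(\lambda-1)\Omega=\mathbf I$. Consequently $A'\succeq A_1$ and
$$\nabla_{A'}(Q)=H_1^T\Omega^{-1}H_1=\lambda\nabla_{A_1}(Q).$$

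Realize $Y_{A'}$ as $Y'=H_1X+N'$ with $N'\sim\mathcal N(0,\Omega')$. Realize $Y_1$ as $Y'+\sqrt{\lambda-1}\,N''$ with an independent $N''\sim\mathcal N(0,\Omega)$. Lieb's form of the entropy power inequality [24] states that
$$h(\sqrt s\,a+\sqrt{1-s}\,b)\ge sh(a)+(1-s)h(b)$$
for independent random vectors $a,b$ and $s\in[0,1]$. Apply it with $s=1/\lambda$, $a=Y'^n$ and $b=N''^n$. It bounds $h(Y'^n)-\lambda h(Y_1^n)$ by a constant that does not depend on the input. Equality holds for an i.i.d. $\mathcal N(0,Q)$ input, since $a$ and $b$ then have the same Gaussian law. So $(A',\gamma)$ is admissible with $\gamma=\ell_{A'}(Q)-\lambda\ell_{A_1}(Q)$.

*The matrix $D$.* Put $D=A'-\Lambda_2$. Suppose that at some point $Q_0\succeq0$ we have $\nabla_D(Q_0)=\nabla_A(Q_0)-\Lambda$, where $A\succeq0$. Let $\Delta\succeq0$ satisfy $\Lambda\Delta=0$. Then
$$\mathbf I+(Q_0+\Delta)D=\big(\mathbf I+\Delta\nabla_A(Q_0)\big)(\mathbf I+Q_0D).$$
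The same identity holds with $A$ in place of $D$, and $\Lambda(\mathbf I+\Delta\nabla_A(Q_0))=\Lambda$. It follows that
$$\frac{\det(\mathbf I+(Q_0+\Delta)D)}{\det(\mathbf I+Q_0D)}=\frac{\det(\mathbf I+(Q_0+\Delta)A)}{\det(\mathbf I+Q_0A)},\qquad \nabla_D(Q_0+\Delta)=\nabla_A(Q_0+\Delta)-\Lambda.$$

Apply this along the polygonal path $0\to Q\to\bar Q\to S$. On its three segments, take $(A,\Lambda)$ equal to $(A',\Lambda_2)$, $(A_2,\Lambda_1)$ and $(B,\Lambda_0)$. The hypothesis holds at $0$ by the definition of $D$, and at the two corners by (16).

At every point $\tilde Q$ of the path, $\det(\mathbf I+\tilde QD)\ge1$. By continuity, $\mathbf I+\tilde Q^{1/2}D\tilde Q^{1/2}$ stays positive definite. Hence $D\succ-S^{-1}$ and
$$\ell_D(S)=\ell_{A'}(Q)+\ell_{A_2}(\bar Q)-\ell_{A_2}(Q)+\ell_B(S)-\ell_B(\bar Q).$$
This is equivalent to (15).

Clearly $D\preceq A'$. Whenever $\mathbf I+Q^{1/2}AQ^{1/2}\succ0$, completing the square gives
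$$x^TAx=\max_y\Big\{(x+Q^{1/2}y)^T\nabla_A(Q)(x+Q^{1/2}y)-|y|^2\Big\}.$$
Hence $\nabla_D(Q)\preceq\nabla_{A_2}(Q)$ implies $D\preceq A_2$. Likewise $\nabla_D(\bar Q)\preceq\nabla_B(\bar Q)$ implies $D\preceq B$. ∎

By Lemmas 5 and 2(b), every Gaussian scheme with $\operatorname{Cov}X\preceq S$ has $(\lambda-1)I_1+\Psi\le\Phi_{12}(\lambda)$. This survives time averaging and gives $(1+\lambda)R_G(S)\le\Phi_{12}(\lambda)$. The same holds for $\Phi_{21}$, which proves (5).

To bound $C(S)$, replace $D$ by the solution of (7) for the triple $(A',A_2,B)$. This can only decrease the right side of (15). Since $A'\succeq A_1$, Lemma 3 gives $(S^{-1}+D)^{-1}\preceq\kappa S$. With $\tau=1-1/\kappa$, the matrix $J=D+\tau S^{-1}$ is therefore positive semidefinite. Apply Lemma 2(a) with
$$T_1=A'+\tau S^{-1},\qquad T_2=A_2+\tau S^{-1},\qquad T_0=B+\tau S^{-1}.$$
The quantity
$$[\ell_{A+\tau S^{-1}}-\ell_A](S)=\tfrac12\log\det\big(\mathbf I+\tau S^{-1}(S^{-1}+A)^{-1}\big)$$
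is nonincreasing in $A\succ-S^{-1}$ and equals $\frac t2\log(1+\tau)$ at $A=0$. Thus $[\ell_{T_2}-\ell_J](S)\le[\ell_{A_2}-\ell_D](S)$, and the other two differences in Lemma 2(a) are each at most $\frac t2\log(1+\tau)$. We obtain
$$(1+\lambda)C(S)\le\Phi_{12}(\lambda)+t\log(1+\tau).$$
The same holds for $\Phi_{21}$. Since $1+\lambda\ge2$, this proves (6).

Part (a) is the case $\kappa=1$; the SNR condition makes each of $E_1,E_2,E_Z$ at most $S/3$. Part (b) is the case $\kappa=3$, which is always available. ∎

### D. Proof of Corollary 1

Write $Q=S^{1/2}Q_0S^{1/2}$ and $\bar Q=S^{1/2}\bar Q_0S^{1/2}$ with $0\preceq Q_0\preceq\bar Q_0\preceq\mathbf I$. This shows that (5) is continuous on $S\succeq0$.

Choose $0<\alpha\le\beta$ with $\alpha\mathbf I\preceq A_1,A_2,B\preceq\beta\mathbf I$, and consider a matrix $S$ in (2). If $S\succeq(2/\alpha)\mathbf I$, the limit in (2) equals $R_G(S)$ by Theorem 1(a).

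Otherwise, apply (13) with $J=\alpha\mathbf I$, $T_1=T_2=\beta\mathbf I$ and $T_0=B$. Twice the limit is then at most
$$\ell_{\alpha\mathbf I}(S)+t\log\frac\beta\alpha\le\frac{t-1}2\log(1+\alpha P)+\frac12\log3+t\log\frac\beta\alpha.$$
Serving each receiver for half of the time gives $2R_G(P\mathbf I/t)\ge\frac t2\log(1+\alpha P/t)$. For large $P$ this exceeds the last display, so such $S$ do not affect the bound (2). Achievability follows from Lemma 1. ∎

### E. Proof of Theorem 2

Lemma 2(b) with $\lambda=1$ gives $R_G(S)\le R_E$. Under (ii), the scheme of Lemma 4 attains $R_E$.

Under (i), any scheme can share time equally with its mirror image $(W,U_2,U_1,OX)$. This gives $\bar I_1=\bar I_2\ge\Psi/2$, so the rate is $\Psi/2$. Thus $R_G(S)=R_E$ in both cases.

#### 1) Necessity of (9)

By the same two arguments, the next lemma shows that $C(S)>R_E$ when (9) fails.

**Lemma 6.** *Let $B=gg^T$, and take the scheme of Lemma 4. If no $\theta\in[0,1]$ satisfies (9), then there is a binary $W'$ such that replacing $W$ by $(W,W')$ strictly increases $\Psi$. The law of $X$ is unchanged, and $I_1,I_2$ do not decrease.*

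*Proof:* Let $\tilde U=(\tilde U_1,\tilde U_2)$, where $\tilde U_i=U_i-\mathbb E[U_i|W]$. Put $\hat L=[L_1\ L_2]$. The covariance of $\tilde U$ is $\Sigma=(\mathbf I-\hat L^TD\hat L)^{-1}$.

Let $f=f(\tilde U)$ be bounded and centered. Given all other variables, let $W'=\pm1$ with probabilities $(1\pm\epsilon f)/2$. For any collection $V$ of the other variables,
$$I(W';V)=\tfrac{\epsilon^2}2\|\mathbb E[f|V]\|^2+O(\epsilon^4),$$
where the norm is that of $L^2$. By the chain rule, $\Psi$ increases by
$$\sum_{i=1}^2I(W';W,U_i,Y_i)-I(W';W,U_1,U_2)-I(W';W,Z)=\tfrac{\epsilon^2}2\mathcal Q(f)+O(\epsilon^4),$$
where
$$\mathcal Q(f)=\sum_{i=1}^2\|\mathbb E[f|W,U_i,Y_i]\|^2-\|f\|^2-\|\mathbb E[f|W,Z]\|^2.$$
The form $\mathcal Q$ is continuous on $L^2$, and bounded functions are dense. It therefore suffices to assume that $\mathcal Q(f)\le0$ for every centered $f\in L^2$, and to deduce (9).

For $f=f_1(\tilde U_1)+f_2(\tilde U_2)$, expanding the squares gives
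$$\mathcal Q(f)=\|\mathbb E[f_1|W,U_2,Y_2]\|^2+2\mathbb E[f_1f_2]+\|\mathbb E[f_2|W,U_1,Y_1]\|^2-\|\mathbb E[f|W,Z]\|^2. \tag{17}$$

Put $\Theta=\Sigma-\mathbf I$. By (8),
$$\operatorname{Cov}(U_2|W,U_1,Y_1)=\big(\mathbf I+L_2(A_1-D)L_2\big)^{-1}=\mathbf I.$$
Hence $\mathbb E[\tilde U_2|W,U_1,Y_1]$ has covariance $\Theta_{22}\succeq0$. Likewise $\mathbb E[\tilde U_1|W,U_2,Y_2]$ has covariance $\Theta_{11}\succeq0$. Finally, $\mathbb E[\tilde U|W,Z]$ has covariance $\zeta\zeta^T$, where
$$\zeta=(\zeta_1,\zeta_2)=\frac{\Sigma z}{\sqrt{1+z^T\Sigma z}},\qquad z=\hat L^Tg.$$

For a centered Gaussian variable $\eta$, define its Hermite powers $\mathcal H_k(\eta)$ by
$$e^{s\eta-s^2\mathbb E\eta^2/2}=\sum_{k\ge0}\frac{s^k}{k!}\mathcal H_k(\eta).$$
For jointly Gaussian variables, this generating function shows that
$$\mathbb E[\mathcal H_k(\eta)\mathcal H_k(\eta')]=k!\,(\mathbb E\eta\eta')^k,\qquad \mathbb E[\mathcal H_k(\eta)|V]=\mathcal H_k(\mathbb E[\eta|V]).$$
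Take $f_1=\mathcal H_k(a^T\tilde U_1)$ and $f_2=\pm\mathcal H_k(b^T\tilde U_2)$ in (17). For all $a,b$ and all $k\ge1$ we obtain
$$(a^T\Theta_{11}a)^k\pm2(a^T\Theta_{12}b)^k+(b^T\Theta_{22}b)^k\le\big((a^T\zeta_1)^k\pm(b^T\zeta_2)^k\big)^2. \tag{18}$$

The case $k=1$ says that $\zeta\zeta^T-\Theta\succeq0$. Since $\Theta_{jj}\succeq0$, this matrix annihilates $(a,0)$ for $a\perp\zeta_1$ and $(0,b)$ for $b\perp\zeta_2$. Therefore
$$\Theta_{11}=q_1\zeta_1\zeta_1^T,\qquad\Theta_{22}=q_2\zeta_2\zeta_2^T,\qquad\Theta_{12}=q\,\zeta_1\zeta_2^T,$$
with $q_1,q_2\in[0,1]$. If $\zeta_1$ or $\zeta_2$ is zero, take $q=1$. Otherwise choose $a^T\zeta_1=b^T\zeta_2=1$. The two signs in (18) give
$$q_1^k+q_2^k\le2q^k\le4\qquad\text{for all }k\ge1.$$
Thus $q\ge0$, and letting $k\to\infty$ gives $q_1,q_2\le q\le1$.

In all cases, $\Sigma-q\zeta\zeta^T$ is block diagonal and at most $\mathbf I$. Choose $\theta\in[0,1]$ with
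$$q=\frac{\theta(1+z^T\Sigma z)}{1+\theta z^T\Sigma z}.$$
By the Sherman–Morrison formula,
$$(\Sigma-q\zeta\zeta^T)^{-1}=\Sigma^{-1}+\theta zz^T=\mathbf I+\hat L^T(\theta B-D)\hat L.$$
This matrix is block diagonal and at least $\mathbf I$, which gives (9). ∎

#### 2) Sufficiency of (9)

Suppose first that $\theta S_1g=\theta S_2g=0$. Then (8) and (9) give
$$0\preceq S_1A_2S_1=S_1DS_1\preceq0,$$
so $DS_1=A_2S_1=0$. Likewise $DS_2=0$. Hence $EDE=S_0BS_0\succeq0$, and so $D\succeq0$. Now (13) with $J=D$, $T_i=A_i$ and $T_0=B$ gives $C(S)\le R_E$.

Under either (i) or (ii), the only remaining case is $\theta>0$, $S_1g\neq0$ and $S_2g\ne0$. Let $\mathcal R_j$ be the range of $S_j$. These three subspaces span $\mathbb R^t$. Define a vector $u$ by
$$u^T(x_0+x_1+x_2)=\theta^{-1/2}g^Tx_0+\theta^{1/2}g^T(x_1+x_2),\qquad x_j\in\mathcal R_j. \tag{19}$$
To check consistency, suppose that $y=x_1+x_2=-x_0$. By (8),
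$$0=y^T(B-D)y=(1-\theta)(g^Ty)^2+y^T(\theta B-D)y.$$
Both terms are nonnegative, the second by (9). Hence $(1-\theta)g^Ty=0$, and the right side of (19) vanishes.

Put $J=uu^T$. The bilinear form $J-D$ equals

- $B-D=0$ on $\mathcal R_0\times(\mathcal R_1+\mathcal R_2)$,
- $(1/\theta-1)B$ on $\mathcal R_0\times\mathcal R_0$,
- $\theta B-D$ on $(\mathcal R_1+\mathcal R_2)\times(\mathcal R_1+\mathcal R_2)$.

Thus $S_j(J-D)S_k=0$ for $j\ne k$, and the matrices
$$\Gamma_j=E^{-1}S_j(J-D)S_jE^{-1}=E^{-1}S_j(J-D)$$
are positive semidefinite. They sum to $J-D$ and satisfy $\Gamma_jS_k=0$ for $j\ne k$. Set
$$T_1=A_1+\Gamma_2,\qquad T_2=A_2+\Gamma_1,\qquad T_0=B+\Gamma_0.$$

We check that these matrices dominate $J$. The matrix $T_1-J$ annihilates $\mathcal R_2$. Since $u$ is not orthogonal to $\mathcal R_2$, for every $x$ there is a $y\in\mathcal R_2$ with $u^T(x+y)=0$. Then
$$x^T(T_1-J)x=(x+y)^TT_1(x+y)\ge0.$$
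The same argument gives $T_2\succeq J$. The form $T_0-J$ annihilates $\mathcal R_0$ and equals $(1-\theta)B$ on $\mathcal R_1+\mathcal R_2$, so $T_0\succeq J$.

It remains to evaluate (13). Put $\mu(\Delta)=\frac12\log\det(\mathbf I+\Delta E)$. Then $\ell_{D+\Delta}(S)=\ell_D(S)+\mu(\Delta)$, and $\mu(\Delta+\Delta')=\mu(\Delta)+\mu(\Delta')$ whenever $\Delta E\Delta'=0$. Using $E\Gamma_j=S_j\Gamma_j$ and (8), we find at the point $S$ that
$$\ell_{T_1}=\ell_{A_1}+\mu(\Gamma_2),\qquad\ell_{T_2}=\ell_{A_2}+\mu(\Gamma_1),$$
$$\ell_{T_0}=\ell_B+\mu(\Gamma_0),\qquad\ell_J=\ell_D+\mu(\Gamma_0)+\mu(\Gamma_1)+\mu(\Gamma_2).$$
All terms $\mu(\Gamma_j)$ cancel in (13), which leaves $C(S)\le R_E$. ∎

### F. Proof of Theorem 3

Choose input coordinates $\xi$ with $h_1^TX=\xi_1+\nu\xi_2$ and $h_2^TX=\nu\xi_1+\xi_2$. All matrices below refer to these coordinates. Write
$$\mathsf M(a,b)=\begin{pmatrix}a&\nu\\\nu&b\end{pmatrix}.$$
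Then $A_1=\mathsf M(1,\nu^2)$, $A_2=\mathsf M(\nu^2,1)$ and $B=gg^T$, where $g=(c_1+\nu c_2,\ \nu c_1+c_2)^T$. The power of an input of covariance $S$ is $\operatorname{tr}\Pi S$, where $\Pi$ has eigenvalues $(1\pm\nu)^2/(1\pm r)$ on the vectors $(1,\pm1)$.

Put $\omega=\nu(1-r\nu)/(r-\nu)$, and define $S^*$ by
$$(S^*)^{-1}=\begin{pmatrix}\omega&-\nu\\-\nu&\omega\end{pmatrix}.$$
Direct calculation gives
$$\omega\mp\nu=\frac{\nu(1\pm\nu)(1\mp r)}{r-\nu},\qquad \omega+1=\frac{r(1-\nu^2)}{r-\nu},\qquad \operatorname{tr}\Pi S^*=\frac{2(r-\nu)}{\nu(1-r^2)}=P. \tag{20}$$
Also $(S^*)^{-1}+\mathsf M(a,b)=\operatorname{diag}(\omega+a,\omega+b)$.

#### 1) Achievability and Necessity of (10)

Take $D=\mathsf M(\nu^2,\nu^2)$, $S_0=0$ and $S_j=e_je_j^T/(\omega+\nu^2)$, where $e_1,e_2$ are the coordinate vectors. Then (8) holds at $S^*$. The scheme of Lemma 4 has
$$\Psi=\frac12\log\frac{(\omega+1)^2}{\omega^2-\nu^2}=2R_{\rm pad},\qquad I_1=I_2=R_{\rm pad}+\frac14\log\frac{\omega^2}{\omega^2-\nu^2}>R_{\rm pad}.$$
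Here $W$ is independent of everything else. So Marton coding carries two padded messages of rate $R_{\rm pad}$.

Condition (9) now reads $\theta g_1g_2=\nu$ and $\theta g_j^2\ge\nu^2$ for $j=1,2$. Some $\theta\in[0,1]$ satisfies it exactly when
$$g_1g_2\ge\nu\qquad\text{and}\qquad\nu\le g_1/g_2\le1/\nu. \tag{21}$$
This is equivalent to (10), because
$$g_1g_2=\nu(c_1^2+c_2^2)+(1+\nu^2)c_1c_2,\qquad(g_1-\nu g_2)(g_2-\nu g_1)=(1-\nu^2)^2c_1c_2.$$
If (10) fails, Lemmas 6 and 1 give $C_{\rm tot}(P)>R_{\rm pad}$.

#### 2) Converse

Assume (21). Put $j_1=\nu g_1/g_2$ and $j_2=\nu g_2/g_1$, both of which lie in $[\nu^2,1]$. The matrices
$$J=\mathsf M(j_1,j_2)=\frac{\nu}{g_1g_2}B,\qquad T_1=\mathsf M(1,j_2),\qquad T_2=\mathsf M(j_1,1),\qquad T_0=B$$
meet the hypotheses of (13). Hence $2C(S)\le G(S)$, where $G=\ell_{T_1}-\ell_J+\ell_{T_2}$.

The function $G$ is concave. This follows from (14), because for $J\succeq0$ the linear estimation error $(S^{-1}+J)^{-1}$ is a matrix-concave function of $S$. At $S^*$ we have $G(S^*)=2R_{\rm pad}$.

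Since $\nabla_A(S)=S^{-1}-S^{-1}(S^{-1}+A)^{-1}S^{-1}$, twice the gradient of $G$ at $S^*$ is
$$(S^*)^{-1}-\frac{(S^*)^{-2}}{\omega+1}.$$
Its eigenvalues on $(1,\pm1)$ are $(\omega\mp\nu)(1\pm\nu)/(\omega+1)$. By (20), it is a positive multiple of $\Pi$. So for some $\sigma>0$,
$$G(S)\le\mathcal L(S):=2R_{\rm pad}+\sigma(\operatorname{tr}\Pi S-P)\qquad\text{for all }S\succeq0.$$
By (2), $C_{\rm tot}(P)\le R_{\rm pad}$, which proves (a).

Padded messages are secure against every eavesdropper, including those in (10). They therefore cannot achieve more than $R_{\rm pad}$.

#### 3) Gaussian Signaling

Let $B^*$, $J$, $T_i$ and $G$ be the objects above for $c^*$. Now $J=B^*$ and $j_1,j_2>\nu^2$. Hence $B^*\succ D$. Also $T_2\succ0$, so $G$ is strictly concave.

Against $B^*$, every Gaussian scheme of covariance $S$ satisfies
$$\Psi\le G(S). \tag{22}$$
Indeed, replacing $A_i$ by $T_i$ can only increase $\Psi$, and Lemma 2(b) then applies with $J$ in the role of $D$. Singular $S$ are covered by continuity.

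Let $\|B-B^*\|\le\delta$ in operator norm. We show that, for small $\delta$, every Gaussian scheme of covariance $S$ has $\Psi\le\mathcal L(S)$ against $B$.

*Covariances near $S^*$.* Let $D_S$ solve (7) for $(A_1,A_2,B^*)$ at covariance $S\succ0$. By uniqueness it depends continuously on $S$, and $D_{S^*}=D$ by Lemma 3. So there are $\delta_0>0$ and an open neighborhood $\mathcal U$ of $S^*$ on which $D_S\preceq B^*-\delta_0\mathbf I$. For $\delta\le\delta_0$ and $S\in\mathcal U$ we have $D_S\preceq B$, and Lemma 2(b) gives
$$\Psi\le[\ell_{A_1}+\ell_{A_2}-\ell_{D_S}](S).$$
By Lemma 4, the right side is the value of $\Psi$ for a Gaussian scheme against $B^*$. By (22), it is at most $G(S)\le\mathcal L(S)$.

*Covariances outside $\mathcal U$.* There $\mathcal L-G$ is continuous and positive, and it grows linearly at infinity. It is thus at least $\epsilon\operatorname{tr}S$ for some $\epsilon>0$. By (11), changing the eavesdropper from $B^*$ to $B$ increases $\Psi$ by at most
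$$[\ell_{B+\delta\mathbf I}-\ell_B](S)\le\tfrac\delta2\operatorname{tr}S.$$
So (22) gives $\Psi\le\mathcal L(S)$ when $\delta\le2\epsilon$.

Since $\mathcal L$ is affine, any time sharing of Gaussian schemes with average power at most $P$ has $\bar\Psi\le2R_{\rm pad}$. This proves (b). Every neighborhood of $c^*$ contains an open set on which (10) fails, and there $C_{\rm tot}(P)>R_{\rm pad}$ by (a). ∎

## V. Conclusion

For two receivers with independent keys of unlimited rate, a Gaussian combination of dirty paper coding and wiretap coding achieves the MIMO secrecy capacity once all three terminals have SNR at least 2 in every direction. On all other channels it loses less than 0.37 bit per real transmit antenna. The loss can be strictly positive, because the correlation between the two dirty paper codewords can yield secrecy that jointly Gaussian auxiliaries do not extract. For the channels of Theorems 2 and 3, the construction that exploits this correlation and the converse change regime at exactly the same point.

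We have not determined the capacity where Gaussian signaling fails. Our argument shows that the gain is positive but does not give its size. It also remains open to find the exact criterion for eavesdroppers with several antennas, or for channels outside the hypotheses of Theorem 2, and to treat MIMO channels with more receivers or limited key rates.

## Appendix: Proof of Lemma 1

*Reductions.* Scaling $X$ by a factor just below one makes the input constraint strict. By (11), this changes (3) arbitrarily little. We may then take rational time fractions and regard one period of independent schemes as a single scheme for a block of channel uses.

Next, quantize $W,U_1,U_2$ to finite sets and leave $X$ unchanged. Under refining quantizations, $I_1$, $I_2$, $I(W;Z)$ and
$$I(U_1;U_2|W)=I(U_1;W,U_2)-I(U_1;W)$$
all converge. So it suffices to treat one scheme with finite auxiliaries.

Let $R+\epsilon<\min\{I_1,I_2\}$ and $2R+3\epsilon<\Psi$, with $R,\epsilon>0$. Put
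$$R_F=H(W|Z)-R-\epsilon,\qquad R_i=H(W,U_i|Y_i)-R_F+\epsilon.$$
Appending independent uniform variables to $W,U_1,U_2$ makes these rates positive without changing (3). They satisfy
$$R+R_F<H(W|Z),\qquad R+R_F+R_i<H(W,U_i),\qquad R+R_F+R_1+R_2<H(W,U_1,U_2). \tag{23}$$

*Random binning.* We use [21, Theorem 1] in exponential form. Let $(V_1,\dots,V_m,V)$ be repeated i.i.d., with each $V_j$ finite. Bin the sequences $V_j^n$ independently and uniformly at rates $s_j$. Suppose that
$$s_{\mathcal A}:=\sum_{j\in\mathcal A}s_j<H(V_{\mathcal A}|V)\qquad\text{for every nonempty }\mathcal A.$$
Then the indices are uniform and independent of $V^n$, up to an exponentially small expected total variation distance.

To see this, discard the tuples with $p(v_{\mathcal A}^n|v^n)>e^{-n(H(V_{\mathcal A}|V)-\delta)}$ for some $\mathcal A$. Their mass is exponentially small by Chernoff's bound. Given $v^n$, divide the remaining mass in a fixed tuple of bins by the uniform probability of that tuple. Sort pairs of source tuples by the set $\mathcal A$ of components in which they agree. This bounds the variance of the ratio by
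$$\sum_{\mathcal A\ne\emptyset}e^{n(s_{\mathcal A}-H(V_{\mathcal A}|V)+\delta)}.$$
For small $\delta$, the claim follows from the Cauchy–Schwarz inequality.

*The code.* Draw the scheme and the outputs i.i.d. Let $M$ and $F$ be bin indices of $W^n$ at rates $R$ and $R_F$. Let $K_i$ be a bin index of $(W^n,U_i^n)$ at rate $R_i$. By (23), up to exponentially small expected errors:

- $(M,F,K_1,K_2)$ is uniform;
- $(M,F)$ is uniform and independent of $Z^n$.

Receiver $i$ lists the pairs $(w^n,u_i^n)$ whose conditional probability given $Y_i^n$ is at least $e^{-n(H(W,U_i|Y_i)+\epsilon/2)}$. It outputs the message index of a listed pair that matches $(F,K_i)$. The true pair is listed with probability tending to one. A pair with the wrong $w^n$ matches with probability $e^{-n(R_F+R_i)}$. A union bound over the list shows that the error probability tends to zero.

Now draw $M,F,K_1,K_2$ independently and uniformly, and generate $X^n$ from its conditional law given these indices. Send zero if the indices have probability zero, or if the empirical second moment of $X^n$ violates the input constraint. These changes alter the joint law by an exponentially small expected amount; the last one does so because $X$ is Gaussian and the constraint is strict.

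By Markov's inequality, we can fix the binnings and the value of $F$ so that both error probabilities vanish and the law of $(M,Z^n)$ is within exponentially small $L^1$ distance $\delta_n$ of the product of its marginals. Finally, for a message set $\mathcal M$ with at least four elements, $I(M;Z^n)\le\delta_n\log(|\mathcal M|/\delta_n)$ by [25, Lemma 1]. This tends to zero. ∎
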